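# A Direct Proof of the Fast Rate Generalization Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Manton, Aickelin and Zhu showed that, under their $(\eta,c)$-central condition, the expected generalization error and excess risk of a learning algorithm admit bounds that are linear in the individual-sample mutual information. Their proof uses the Donsker–Varadhan formula, a centred cumulant generating function and Jensen's inequality. This note proves the same theorem, with the same hypotheses and constants, by integrating $\log t\le t-1$ once. The central condition is read as a Kraft inequality, so that the classical argument for the source coding converse applies to it directly. The argument also gives the intermediate rate bound and the equality cases, and an example attains the bounds exactly at rate $1/n$.

## I. Introduction

The generalization error of a learning algorithm can be controlled by how much its output reveals about the training data. This approach was developed by Russo and Zou [1] and by Xu and Raginsky [2]. For $\sigma$-sub-Gaussian losses, Bu, Zou and Veeravalli [3] refined it to

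$$
\mathbb E[\mathcal E(W,\mathcal S_n)]\le \frac1n\sum_{i=1}^n\sqrt{2\sigma^2 I(W;Z_i)}, \tag{1}
$$

where $W$ is the hypothesis learned from $\mathcal S_n=(Z_1,\dots,Z_n)$ and $\mathcal E$ is the generalization error. When $\sigma$ is fixed and $I(W;Z_i)$ has order $1/n$, this bound has order $n^{-1/2}$.

Building on the central condition of [4], [5], Wu, Manton, Aickelin and Zhu introduced the $(\eta,c)$-central condition and proved that it removes the square root [6, Theorem 4]. The result reappears in their extended paper [7, Theorem 4]. The proof in [6] starts from the Donsker–Varadhan formula [8] and continues with several manipulations of a cumulant generating function. This note avoids both, and its contents are as follows.

- We prove [6, Theorem 4] in full from the definition of mutual information and $\log t\le t-1$. The proof is one displayed line followed by an average over the sample, and it relies on no cited result.
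- Changing one constant in that line gives the intermediate rate bound [6, Theorem 5].
- We read off the equality cases and show that the coefficient of the mutual information cannot be lowered for any $c\in(0,1)$.

The theorem belongs to the authors of [6], and the inequality we integrate is classical. The contribution is the direct route from one to the other, which Section III-C compares with the closest known arguments.

## II. Problem Formulation

Let $Z_1,\dots,Z_n$ be i.i.d. with law $\mu$ on $\mathcal Z$. A possibly randomized algorithm $\mathcal A$ maps $\mathcal S_n$ to $W\in\mathcal W$, and $\ell:\mathcal W\times\mathcal Z\to\mathbb R$ is a measurable loss. Let $w^*$ minimize the risk $L(w)=\mathbb E_{Z\sim\mu}[\ell(w,Z)]$, with $L(w^*)$ finite, and write $r(w,z)=\ell(w,z)-\ell(w^*,z)$. The generalization error, excess risk and empirical excess risk are

$$
\mathcal E(w,\mathcal S_n)=L(w)-\frac1n\sum_{i=1}^n\ell(w,Z_i),\qquad
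\mathcal R(w)=L(w)-L(w^*),\qquad
\hat{\mathcal R}(w,\mathcal S_n)=\frac1n\sum_{i=1}^n r(w,Z_i).
$$

Put $Q=P_W\otimes\mu$, and abbreviate

$$
R=\mathbb E[\mathcal R(W)]=\int r\,dQ,\qquad
\hat R=\mathbb E[\hat{\mathcal R}(W,\mathcal S_n)]=\frac1n\sum_{i=1}^n\mathbb E[r(W,Z_i)].
$$

The empirical risk of the fixed hypothesis $w^*$ has mean $L(w^*)$, so

$$
\mathbb E[\mathcal E(W,\mathcal S_n)]=R-\hat R. \tag{2}
$$

If the law of $(W,Z_i)$ has a density $f_i$ with respect to $Q$, the mutual information is defined by

$$
I(W;Z_i)=\int f_i\log f_i\,dQ. \tag{3}
$$

Otherwise it is $+\infty$. Logarithms are natural, and $0\log 0=0\log(b/0)=0$. An upper bound containing an infinite mutual information is read as $+\infty$.

## III. Main Results

### A. Fast Rate Bound

We first recall the assumption and the theorem of Wu et al.

**Definition 1** ($(\eta,c)$-central condition [6]). Given $\eta>0$ and $c\in(0,1]$, the tuple $(\mu,\ell,\mathcal W,\mathcal A)$ satisfies the $(\eta,c)$-central condition if

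$$
\log\int e^{-\eta r}\,dQ\le -c\eta R. \tag{4}
$$

Here $R\ge0$ by the choice of $w^*$. The integral in (4) is positive, so the condition forces $R<\infty$.

**Theorem 1** (Fast rate [6, Theorem 4]). *Under the $(\eta,c)$-central condition, for every $\eta'\in(0,\eta]$,*

$$
\mathbb E[\mathcal E(W,\mathcal S_n)]\le\frac{1-c}{c}\,\hat R+\frac1{c\eta' n}\sum_{i=1}^n I(W;Z_i) \tag{5}
$$

*and*

$$
\mathbb E[\mathcal R(W)]\le\frac1c\,\hat R+\frac1{c\eta' n}\sum_{i=1}^n I(W;Z_i). \tag{6}
$$

The proof is in Appendix A. It rests on the observation that (4) says exactly

$$
\int g\,dQ\le1,\qquad\text{where } g=e^{\eta(cR-r)}. \tag{7}
$$

This is a Kraft inequality for the "code length" $\eta(r-cR)$. The theorem follows by comparing $g$ with the true density $f_i$ at each point.

**Remark 1.** The zero loss satisfies (4), and for $n=1$ the theorem then says $I(W;Z_1)\ge0$. Every proof of Theorem 1 must therefore establish or assume the nonnegativity of mutual information. Appendix A is the usual one-line proof of that special case, with the constant function $1$ replaced by $g$.

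The proof also shows when nothing is lost.

**Corollary 1** (Equality). *In Theorem 1, suppose that $\eta'=\eta$ and all terms are finite. Then equality holds in (5), or equivalently in (6), if and only if $f_i=g$ holds $Q$-almost everywhere for every $i$.*

**Example 1.** Fix $\eta>0$, $c\in(0,1)$ and an odd $n\ge3$. Let the $Z_i$ be uniform on $\{-1,1\}$, let $\mathcal W=\{-1,0,1\}$, and let $W$ be the majority vote of the sample. The correlation $\rho=\mathbb E[WZ_i]$ is the probability that the other $n-1$ votes are tied. Hence, for $w,z\in\{-1,1\}$,

$$
f_i(w,z)=1+\rho wz,\qquad \rho=2^{-(n-1)}\binom{n-1}{(n-1)/2}\in(0,1).
$$

Put $\lambda=-\frac12\log(1-\rho^2)$ and choose the loss

$$
\ell(0,z)=0,\qquad
\ell(w,z)=\frac1\eta\left(\frac{c\lambda}{1-c}-\log(1+\rho wz)\right)\quad\text{for } w=\pm1.
$$

Then $L(\pm1)=\lambda/(\eta(1-c))>0$, so $w^*=0$ and $R=\lambda/(\eta(1-c))$. Substituting into (7) gives $g=1+\rho wz=f_i$ on the support of $Q$. Thus (4) holds, and (5) and (6) are equalities at $\eta'=\eta$.

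Since $I(W;Z_i)>0$, the coefficient $1/(c\eta)$ cannot be decreased. Stirling's formula gives $\rho^2\sim2/(\pi n)$, so this equality occurs at the fast rate $R\sim1/(\pi\eta(1-c)n)$.

### B. Intermediate Rate Bound

To obtain rates between $n^{-1/2}$ and $n^{-1}$, Wu et al. allow an additive error in (4). In the present argument this only rescales $g$.

**Theorem 2** (Intermediate rate; see [6, Theorem 5]). *Let $\eta>0$, $c\in(0,1]$ and $\epsilon\ge0$, and suppose that*

$$
\log\int e^{-\eta r}\,dQ\le-c\eta R+\eta\epsilon. \tag{8}
$$

*Then, for every $\eta'\in(0,\eta]$, both (5) and (6) hold with $\epsilon/c$ added to the right-hand side.*

The $(v,c)$-central condition of [6] is (8) with $\eta=v(\epsilon)$ for each $\epsilon$, so their statement is included.

### C. Connection to Other Works

Integrating $\log t\le t-1$ against a Kraft inequality is the textbook proof of the source coding converse [9, Ch. 3]. For a general test function $h$, the same step gives

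$$
\mathbb E_P[h]\le D(P\|Q)+\mathbb E_Q[e^h]-1,
$$

which is the elementary half of the representation used by Nguyen, Wainwright and Jordan [10]. Chu and Raginsky [11] derive generalization bounds from related pointwise inequalities of Young type, and recover the bound of [2] up to a constant factor and an additive term.

For a fixed $h$, this linearized inequality is weaker than the Donsker–Varadhan inequality. With the test function $h=-\eta r$ of [6], it would bound only $1-e^{-c\eta R}$ in place of $c\eta R$. Putting $c\eta R$ in the exponent, as in (7), is what preserves the constants.

Two known arguments come closer to ours than the proof printed in [6].

1. One can apply the Donsker–Varadhan inequality to $-\eta r$ without centring. Wu et al. begin the proof of their Theorem 3 this way, and [7] states Theorem 1 only for $\eta'=\eta$. Bounds on such uncentred exponential moments go back at least to Zhang [12]; see also [5]. This route is short if the variational inequality is taken as given, but a self-contained version must also prove it.
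2. Hellström and Durisi [13, Theorem 1 and Corollary 1], who credit Catoni [14], transfer an exponential moment bound to the joint law and then apply Jensen's inequality. They work with sub-Gaussian losses, the full sample and mutually absolutely continuous laws, but their method can be adapted to (4).

Table I lists what each route requires.

**Table I. Steps needed before averaging over the sample**

| Route | Steps besides inserting condition (4) |
|---|---|
| Proof in [6] | Establish Donsker–Varadhan; centre $r$; pass from $\eta$ to $\eta'$ by Jensen's inequality; undo the centring |
| Uncentred Donsker–Varadhan, with its usual proof | Normalize a tilted measure; rewrite the divergence relative to it; prove that divergence is nonnegative |
| Adaptation of [13] | Transfer the exponential moment to the joint law, accounting for $\{f_i=0\}$; apply Jensen's inequality; take logarithms |
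| Appendix A | Integrate $\log t\le t-1$ |

All four routes ultimately rest on the concavity of the logarithm, and the saving over the middle two is modest. The present proof uses that fact once, pointwise, with no auxiliary lemma and no normalizing constant. Corollary 1 is the counterpart of the known equality case of the Donsker–Varadhan inequality [15, Lemma 2.11]. Example 1 complements the tightness results for Gaussian mean estimation in [7].

## Appendix

### A. Proof of Theorem 1

*Proof.* We may assume that every $I(W;Z_i)$ is finite, so the densities $f_i$ exist. Let $g=e^{\eta(cR-r)}$. By (4), $\int g\,dQ\le1=\int f_i\,dQ$. The inequality $\log t\le t-1$ gives $f_i\log(g/f_i)\le g-f_i$, and this also holds where $f_i=0$. Therefore

$$
c\eta R-\eta\,\mathbb E[r(W,Z_i)]-I(W;Z_i)
=\int f_i\log\frac{g}{f_i}\,dQ
\le\int(g-f_i)\,dQ\le0. \tag{9}
$$

Averaging over $i$ and dividing by $c\eta$ gives (6) for $\eta'=\eta$. A smaller $\eta'$ only enlarges the right-hand side, because $-I(W;Z_i)\le\int(1-f_i)\,dQ=0$ by the same pointwise inequality. Subtracting $\hat R$ from (6) and using (2) gives (5). ∎

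**Remark 2.** No integrability of $r(W,Z_i)$ needs to be assumed. The pointwise inequality reads

$$
\eta f_ir\ge c\eta Rf_i-f_i\log f_i+f_i-g,
$$

and its right-hand side is $Q$-integrable. Hence $\mathbb E[r(W,Z_i)]$ exists in $(-\infty,+\infty]$, which justifies the equality in (9). If it equals $+\infty$ for some $i$, then the right-hand side of (6) is $+\infty$ and the left-hand side of (5) is $-\infty$, so both bounds hold trivially.

### B. Proof of Corollary 1

*Proof.* Equality in (5) or (6) means that the left-hand side of (9) vanishes for every $i$. This is the case if $f_i=g$ almost everywhere. Conversely, it forces $f_i\log(g/f_i)=g-f_i$ almost everywhere. Since $g>0$, that identity fails where $f_i=0$. Where $f_i>0$ it requires $g/f_i=1$, because $\log t<t-1$ for $t\ne1$. ∎

### C. Proof of Theorem 2

*Proof.* Condition (8) again forces $R<\infty$, and it says that $g=e^{\eta(cR-\epsilon-r)}$ satisfies $\int g\,dQ\le1$. Hence (9) holds with $cR-\epsilon$ in place of $cR$. Averaging and dividing by $c\eta$ now produces the additional term $\epsilon/c$, and the rest of Appendix A is unchanged. ∎
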